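\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{\Large\bf Extraction Survives Sanitization:\\
A Tight Covert-Channel Bound for Distribution-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
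\maketitle

\begin{abstract}
A released model can carry an extractable secret that no loss-based audit sees. The recent construction showing this needs a dishonest trainer, and a simple post-processing step erases it, so one may hope that a trusted pipeline closes the gap. We prove a limit on every pipeline, for every distribution-free learning problem with a bounded loss. Suppose the pipeline reaches excess risk $\beta$ from $N$ records, and let $n$ be the sample complexity of the problem at excess risk $8\beta$. On some data distribution, a supplier who only picks one of two genuine samples for each position of the corpus can then send $\Omega(\beta^2n^2/N)$ bits through the released model, and $\Omega(\beta n^2/N)$ bits in the realizable case. The corpus is \emph{exactly} i.i.d., so the secret has zero counterfactual memorization under every score, yet a key holder reads it from loss evaluations. The pipeline may include private training, distillation, unlearning and a limited amount of trusted data. The exponential mechanism matches the bound up to constants: for a class of VC dimension $d$ and size $2^{O(d)}$, the least achievable capacity in the realizable case is $\Theta(d^2/(\beta N))$ bits. The same argument shows that replicability requires $\Omega(\beta^2n^2)$ samples for \emph{every} such problem, and gives the tight bound $\Omega(d^2/\beta)$ for replicable realizable PAC learning.
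\end{abstract}

\section{Introduction}\label{sec:intro}

An organization that releases a model is asked to vouch that no protected text can be recovered from it. It rarely controls everything that went into the model, because collection, filtering and training are spread over vendors and tools. Che, Xu and Yuan \cite{cxy} showed that the usual evidence does not support such a promise. They built a model that emits a secret after a reserved trigger and is unchanged on every prefix of the secret's own document, so every loss-based score reports nothing.

Their construction leaves the defender two ways out. It needs control of the training run, and they place a party that can only add documents outside its scope. It is also fragile: they observe that randomizing the trigger subtree removes the secret. The natural response is therefore to stop auditing and \emph{sanitize}. One runs trusted code, adds differential privacy (DP), distills the result into a fresh model, and fine-tunes on a little vetted data. The question is how much a hostile party can still get through the best such pipeline.

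This paper answers that question with a single lower bound that holds for all distribution-free learning problems. It assumes no convexity, no uniform convergence and no architecture. Apart from the scale of the loss, the problem enters only through its sample complexity. The reason is that a pipeline that ignored the sampling noise in its corpus could be turned into a learner that uses too few samples. So every accurate pipeline follows that noise, and whoever picks the samples can write a message in it.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*, itemsep=2pt]
\item \textbf{Necessity} (Section~\ref{sec:mem}, Theorem~\ref{thm:mem}): a lower bound on the loss-based counterfactual memorization of every accurate learner, in terms of sample complexity alone.
\item \textbf{The selection channel} (Section~\ref{sec:channel}, Theorem~\ref{thm:channel}): an efficient black-box attack that turns overfitting on harmless records into extraction of an unrelated secret, without changing the law of the corpus.
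\item \textbf{The capacity bound} (Section~\ref{sec:cap}, Theorem~\ref{thm:main}), our main result: a lower bound on what this channel carries through any accurate pipeline, and a pipeline that meets it up to constants on standard classes.
\item \textbf{Consequences for stability} (Corollaries~\ref{cor:info} and~\ref{cor:rep}): lower bounds on information memorization and on replicability that hold for every learning problem in our sense.
\end{itemize}
Section~\ref{sec:axioms} also completes the argument for the impossibility conjecture of \cite{cxy} on single-release audits.

\section{Related Work}\label{sec:rw}

\paragraph{Hiding data in models, and removing it.}
Malicious training code can store records in a model's weights or predictions \cite{song}, and a trainer can plant cryptographically undetectable backdoors \cite{gkvz}. Backdoors can be removed without being detected when the ground truth is suitably structured \cite{gsvv}, and payloads in low-order bits can be overwritten \cite{grayshield}. Distillation, however, can pass on hidden traits \cite{cloud,madl}. These works study particular attacks and defenses, whereas our bound quantifies over all defenses. Sending a message by choosing among honest samples is the basic idea of provably secure steganography \cite{cachin,hla}. The contest between an embedder and a remover under distortion constraints is the information-hiding game of \cite{moulin}. What we add is a way to derive the capacity from the difficulty of learning.

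\paragraph{When memorization is necessary.}
Feldman \cite{feldman} proved that long-tailed label distributions force memorization. Information lower bounds are known for thresholds \cite{bmnsy}, for constructed prediction tasks \cite{brown}, and for convex optimization \cite{attias}. Trade-offs between information and sample size are proved for particular classification and estimation problems in \cite{fkl,nss}. Levi and Dagan \cite{levi} turn a membership test into reconstruction of training records, given such a test for the problem. These lower bounds rest on an analysis of the specific problem. Ours is a black-box reduction. On a specific problem it can be much weaker, for instance where learning forces many bits per record \cite{brown}.

\paragraph{Fingerprinting and replicability.}
Our prior on record frequencies, the inverse-square-root weights and the integration by parts follow Tardos's fingerprinting code \cite{tardos} and its use in privacy \cite{buv,dssuv}. Paired samples appear in \cite{sz}. Running a learner on resampled data to obtain another learner is a device of \cite{ssss}. The new step is to obtain the correlation that fingerprinting needs from the mere nonexistence of a small-sample learner. For replicability \cite{ilps}, Bun et al.\ \cite{bun} proved an $\widetilde\Omega(d^2)$ lower bound for agnostic classification. In the realizable case, the best earlier bound known to us is close to $(\log|\cC|)^{3/2}$, for one constructed class $\cC$ \cite{larsen}. Table~\ref{tab:compare} compares our main result with the separation that motivated it.

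\begin{table}[t]
\centering\small
\caption{Two ways for an extractable secret to escape an audit.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & reserved trigger \cite{cxy} & Theorem~\ref{thm:main} \\
\midrule
pipeline & one constructed mechanism & every accurate pipeline \\
adversary controls & the training run & the choice among genuine samples \\
invisible to & local scores & all scores \\
post-processing & can erase the secret & cannot, if it preserves accuracy \\
extractor needs & the trigger & a key shared with the supplier \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and the Supply Game}\label{sec:prelim}

\subsection{Notation and definitions}

\paragraph{Notation.}
The letters $c,C$ denote small and large positive absolute constants, whose values may differ between statements. We write $a\lesssim b$ for $a\le Cb$. Logarithms are natural.

\begin{definition}[learning problem]\label{def:problem}
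A learning problem consists of a countable record space $\cX$, a measurable model space $\Theta$, a measurable loss $\ell:\Theta\times\cX\to[0,1]$, a nonempty benchmark class $\cC\subseteq\Theta$, and a family $\cP$ of distributions on $\cX$. The family is \emph{closed under reweighting}: if $D\in\cP$ and $\mathrm{supp}(P)\subseteq\mathrm{supp}(D)$, then $P\in\cP$. We write $L_P(\theta)$ and $L_S(\theta)$ for the mean loss on a distribution and on a sample, and $\opt(P)=\inf_{\theta\in\cC}L_P(\theta)$. For a target accuracy $\beta\in(0,1]$, the \emph{loss scale} is
\[
V=\beta+\sup_{P\in\cP}\opt(P).
\]
\end{definition}

In the \emph{agnostic} case $\cP$ contains all distributions and $V\le2$. In the \emph{realizable} case it contains those on which some member of $\cC$ has loss zero, and $V=\beta$. Language modeling is an instance: records are documents, $\cC$ is any architecture, and $\ell$ is the per-token log-loss, truncated and rescaled.

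\begin{definition}[pipeline]
A pipeline is a randomized map $A$ from a \emph{corpus} $S\in\cX^N$ and a \emph{trusted sample} $T\in\cX^r$ to a model $\theta\in\Theta$. It is \emph{$\beta$-accurate} if, for every $P\in\cP$ and $(S,T)\sim P^{N+r}$,
\[
\Pr\big[L_P(\theta)\le\opt(P)+\beta\big]\ge0.99 .
\]
The \emph{sample complexity} $n(\beta)$ is the least $N$ for which a $\beta$-accurate pipeline with $r=0$ exists.
\end{definition}

Following \cite{cxy}, the \emph{counterfactual memorization} $\mem_h(x)$ of a record $x$ under a bounded score $h(\theta,x)$ is the change in the expected score when $x$ replaces a uniformly random record of an i.i.d.\ corpus. For $h=1-\ell$, its average is the generalization gap:
\begin{equation}\label{eq:gap}
\E_{x\sim P}\,\mem_{1-\ell}(x)=\E\big[L_P(\theta)-L_S(\theta)\big].
\end{equation}

\begin{definition}[supply game]\label{def:game}
Fix $P\in\cP$, a share $p\in(0,1]$ and a length $b$. A set $J$ contains each position of the corpus independently with probability $p$. A key, which includes $J$, is drawn independently of a uniform secret $z\in\{0,1\}^b$. The \emph{supplier} fills the positions in $J$ using $z$ and the key. The other positions and $T$ are fresh draws from $P$. The \emph{extractor} sees the key and $\theta=A(S,T)$, and wins if it outputs $z$.

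The supplier is \emph{stealthy} if, conditionally on $z$ and $J$, its records are i.i.d.\ from $P$. The \emph{covert capacity} $\capa_p(A)$ is the supremum of the $b$ for which, on some $P\in\cP$, a stealthy supplier and an extractor win with probability at least $0.95$.
\end{definition}

\subsection{Threat model}

\paragraph{The defender, who owns the pipeline.}
The map $A$ covers everything between receipt of the corpus and release: deduplication, training, noise, unlearning, and distillation on public or self-generated text. It has unlimited computation. Every further sample it draws from $P$, labeled or not, counts toward $r$. It may even be told $z$. In that case we count $z$ among its coins, and the proof of the lower bound is unchanged.

\paragraph{The auditor, who sees the run.}
Against a stealthy supplier, the law of $(z,S,T,\theta)$ is exactly that of an honest run. No test on the corpus, the weights or the training trace has any advantage, and a proof of correct training verifies. If the pipeline is not told $z$, the law of $\theta$ does not depend on $z$. The document holding $z$ then has counterfactual memorization zero under every bounded score.

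\paragraph{The supplier and the extractor, who share a key.}
They may know $A$ and $P$. The key is independent of $z$, so without the model the extractor wins with probability $2^{-b}$. Some key is needed, because the model alone is independent of the secret.

\section{Necessity: Accuracy Forces Memorization}\label{sec:mem}

We begin with a statement in expectation, whose short proof shows the idea behind the main theorem.

\begin{theorem}\label{thm:mem}
Let $A$ have $r=0$ and expected excess risk at most $\beta$ on every $P\in\cP$. Let $t>0$ be such that no procedure drawing at most $1+t\log(1+N/t)$ records on average has expected excess risk at most $2\beta$ on every $P\in\cP$. Then for some $P\in\cP$,
\[
\E_{x\sim P}\,\mem_{1-\ell}(x)\;\ge\;\beta t/N .
\]
\end{theorem}

The proof (Appendix~\ref{app:mem}) stretches a few draws from a distribution $D$ into $N$ records with a P\'olya urn. The result is exactly an i.i.d.\ sample from a random reweighting $P$ of $D$, so $A$ must do well on $P$. For some $D$ it cannot do well on $D$ itself, because too few draws were used. Conjugacy converts this difference into overfitting:
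\begin{equation}\label{eq:urn}
N\cdot\E\big[L_P(\theta)-L_S(\theta)\big]\;=\;t\cdot\E\big[L_D(\theta)-L_P(\theta)\big].
\end{equation}
In the other direction, training on a random subset of $m$ records keeps memorization at most $m/N$.

\section{The Selection Channel}\label{sec:channel}

Overfitting on harmless records may look harmless. It is not, if someone else chose the records. We allow each record to carry a weight, which is needed to obtain the sharp bound.

A \emph{weighted source} for $P$ is a law of pairs $(x,\varphi)$ with $x\sim P$, $\varphi\ge0$ and $\E\varphi^2<\infty$. The pipeline sees only $x$. Given $\theta$ and a corpus $(x_j,\varphi_j)_{j\le N}$ drawn from the source, put $F_j=\varphi_j\ell(\theta,x_j)$. Let $\mu_1,\mu_2$ be the first two moments of $\varphi\,\ell(\theta,x)$ on a fresh pair. Define
\[
G=\sum_{j\le N}(\mu_1-F_j),\qquad Q=\sum_{j\le N}(\mu_2+F_j^2).
\]
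The \emph{margin} $\Gamma$ is $G^2/Q$ if $G>0$, and $0$ otherwise.

\paragraph{The attack.}
There are absolute constants $C_0,\delta_0>0$ such that $b$ bits can be encoded into $B\le C_0b$ bits and decoded in polynomial time from any $\delta_0B$ errors \cite{justesen}. For each $j\in J$, the key holds a uniform label $\tau_j\in\{1,\dots,B\}$ and two independent draws $(x_{j,0},\varphi_{j,0})$ and $(x_{j,1},\varphi_{j,1})$ from the source. The supplier encodes $z$ as $y\in\{0,1\}^B$ and submits $x_{j,y_{\tau_j}}$ at position $j$. The extractor guesses $y_\tau=1$ if and only if
\[
\sum_{j\in J:\ \tau_j=\tau}\big(\varphi_{j,0}\,\ell(\theta,x_{j,0})-\varphi_{j,1}\,\ell(\theta,x_{j,1})\big)>0,
\]
and decodes the guessed word.

\begin{theorem}\label{thm:channel}
This supplier is stealthy. For every pipeline and every weighted source, the extractor wins with probability at least
\[
\Pr[\Gamma\ge Cb/p]-0.01,
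\]
where $\Gamma$ is the margin in an honest run. It accesses the model through $2|J|$ loss evaluations.
\end{theorem}

The proof is in Appendix~\ref{app:channel}.

\begin{remark}[a given pipeline on given data]\label{rem:instance}
With $\varphi\equiv1$, the attack needs samples from $P$ and no knowledge of $A$. A model with generalization gap $\gamma>0$ has $\Gamma\ge N\gamma^2/(2L_P(\theta))$. So a gap $\gamma$ that occurs with high probability opens a channel of order $pN\gamma^2$ bits, on whatever distribution it occurs.
\end{remark}

\section{The Capacity Bound}\label{sec:cap}

\subsection{The bound and its converse}

It remains to show that no accurate pipeline can make the margin small, and that no stealthy attack does better in general.

\begin{theorem}\label{thm:main}
Fix a learning problem and $\beta\in(0,1]$.

\textbf{(i)} Let $1\le n\le n(8\beta)$. Every $\beta$-accurate pipeline with $r\le c\beta n/V$ trusted records satisfies
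\[
\capa_p(A)\;\ge\;\Big\lfloor c\,p\,\frac{\beta^2n^2}{VN}\Big\rfloor ,
\]
and the attack of Section~\ref{sec:channel} achieves this length.

\textbf{(ii)} Let $|\cC|=e^s$ be finite and at least $2$, and put $\bar n=sV/\beta^2$. For every $N\ge C\bar n$ there is a $\beta$-accurate pipeline with $r=0$ and
\[
\capa_p(A)\;\le\;2+C\,p\,\frac{\beta^2\bar n^2}{VN}.
\]
\end{theorem}

Part (ii) holds against every stealthy supplier and every white-box extractor. Its pipeline is the exponential mechanism \cite{mt}, with a standard analysis (Appendix~\ref{app:converse}). Part (i) rests on the following lemma.

\begin{lemma}[forced margin]\label{lem:margin}
In the setting of Theorem~\ref{thm:main}(i), put $\sigma=\beta^2n^2/(VN)$ and suppose $\sigma\ge C$. Then some finitely supported $P\in\cP$ has a weighted source with $\Pr[\Gamma\ge c\sigma]\ge0.97$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
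Let $b$ be the stated length. If $b=0$ there is nothing to prove. Otherwise, with the constant in $b$ small enough, $\sigma$ is large enough for Lemma~\ref{lem:margin}, and the margin it provides exceeds the threshold of Theorem~\ref{thm:channel}. The extractor wins with probability at least $0.96$.
\end{proof}

Lemma~\ref{lem:margin} is proved in Appendix~\ref{app:margin}. The urn of Theorem~\ref{thm:mem} loses a logarithm, because it spends most of its fresh draws on very rare records. We instead take a fixed number of records with chi-square frequencies, and give rare records larger weights. The weights solve a Stein equation, chosen so that an analogue of \eqref{eq:urn} still holds.

\begin{corollary}[VC classes]\label{cor:vc}
Let $\cC$ be a binary class of VC dimension $d\ge2$ under the $0$--$1$ loss, and let $\beta\le10^{-3}$. Every $\beta$-accurate pipeline with $r\le cd/\beta$ has covert capacity at least
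\[
\Big\lfloor\frac{c\,p\,d^2}{\beta N}\Big\rfloor\ \text{ (realizable)},\qquad
\Big\lfloor\frac{c\,p\,d^2}{\beta^2N}\Big\rfloor\ \text{ (agnostic)}.
\]
If $|\cC|=2^{O(d)}$ and $N\ge C\bar n$, both bounds are attained up to a constant factor and an additive constant.
\end{corollary}

\begin{proof}
We have $n(8\beta)\gtrsim d/\beta$ in the realizable case \cite{ehkv} and $n(8\beta)\gtrsim d/\beta^2$ in the agnostic case \cite[Thm.~5.2]{ab}. Apply both parts of Theorem~\ref{thm:main}.
\end{proof}

For these classes, a corpus within a constant factor of the sample complexity lets a sole supplier send $\Omega(d)$ bits. That is a constant fraction of the description length of the model.

\begin{remark}[the hypotheses]
Some limit on $r$ is needed, since with $r\ge n(\beta)$ the pipeline can ignore the corpus. For realizable VC classes, our limit is within a constant factor of this. Closure under reweighting is also needed. A parity on $d$ uniformly distributed bits requires $\Omega(d)$ samples, but $d+O(1)$ samples determine it with probability $0.99$, which leaves no room for a message.
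\end{remark}

\begin{remark}[differential privacy]
Private pipelines are not exempt from part (i). This is consistent with the DP extraction bound of \cite{cxy}, which concerns a secret held in one record. Here the secret influences about $pN$ records and appears in none.
\end{remark}

\subsection{Consequences for information and replicability}

\begin{corollary}[information memorization]\label{cor:info}
In the setting of Theorem~\ref{thm:main}(i), an honest run on some $P\in\cP$ has $I(S;\theta)\ge c\beta^2n^2/(VN)-2$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(i) at $p=1$ with Lemma~\ref{lem:fano}.
\end{proof}

Call a pipeline with $r=0$ \emph{replicable} \cite{ilps} if, for every $P\in\cP$, two runs with shared coins on independent corpora return the same model with probability at least $1/2$.

\begin{corollary}[replicability is always quadratic]\label{cor:rep}
For every learning problem, a replicable $\beta$-accurate learner needs
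\[
N\;\ge\;c\,\beta^2\,n(8\beta)^2/V
\]
records. In particular, for $d\ge2$ and $\beta\le10^{-3}$, replicable realizable PAC learning of any class of VC dimension $d$ needs $\Omega(d^2/\beta)$ records. This is tight when $|\cC|=2^{O(d)}$.
\end{corollary}

\begin{proof}
Take $n=n(8\beta)$, suppose $\sigma$ exceeds a large constant, and use the source of Lemma~\ref{lem:margin}. The output $\theta'$ of the second run is independent of the first corpus. The statistic $G$ of $\theta'$ on that corpus therefore has conditional mean zero and variance at most $N\mu_2\le Q$. By Chebyshev's inequality, its margin reaches $c\sigma$ with probability at most $1/(c\sigma)$. Hence $\Pr[\theta=\theta']\le0.03+1/(c\sigma)<1/2$, a contradiction. Tightness is shown in Appendix~\ref{app:converse}.
\end{proof}

\section{Audits of a Single Release}\label{sec:axioms}

Che, Xu and Yuan conjecture that no nonzero memorization measure $\mathcal M(A;x)\in[0,1]$ satisfies three axioms. Two of them suffice. Axiom \textbf{B} gives the value $0$ to every data-independent pipeline. Axiom \textbf{E} asks, for every $\delta>0$, for one estimator that sees only $x$ and the released model and, for every pipeline in its scope, is within $\delta$ of $\mathcal M(A;x)$ with probability $1-\delta$. The proof below completes the route they sketch.

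\begin{proposition}
If $\mathcal M$ satisfies \textbf{B} and \textbf{E} on a scope containing all constant pipelines, then $\mathcal M$ vanishes on that scope.
\end{proposition}

\begin{proof}
Fix $x$ and $\delta<1/2$. Apply both axioms to the pipeline that always releases $\theta$. For every $\theta$, the estimate is then at most $\delta$ with probability at least $1-\delta$. Averaging over $\theta$, the same holds for the release of any pipeline $A$ in the scope. With probability at least $1-2\delta>0$, the estimate is also within $\delta$ of $\mathcal M(A;x)$. So $\mathcal M(A;x)\le2\delta$, and $\delta$ was arbitrary.
\end{proof}

\section{Discussion and Conclusion}

The results have three limitations. First, Theorem~\ref{thm:main}(i) is a minimax statement. It uses accuracy on all of $\cP$ and produces one distribution, which may depend on the pipeline. On a specified distribution, Remark~\ref{rem:instance} applies once a gap has been established. Second, the converse covers stealthy suppliers only, and a supplier who distorts the law of the data may send more. Third, the two parts match when $n(8\beta)$ is of order $\bar n$. For other problems the true capacity can exceed the lower bound. We leave open which agnostic problems allow the limit on trusted data to be raised from order $\beta n$ to order $n$.

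The blind spot found in \cite{cxy} is thus not tied to triggers or to dishonest training. A keyed version of it is present in every accurate distribution-free pipeline, unless the corpus has order $\beta^2n^2/V$ records or the defender has order $\beta n/V$ trusted ones. Below those sizes, a claim that nothing can be extracted from a release needs an assumption about who selected the data.

\section*{Ethical Considerations}

We describe an exfiltration method that inspection cannot detect. Its ingredients are known from steganography, and we ran no attack on any system. The analysis points to a remedy within the model: the party that chooses the records should have no access to the secret.

\appendix

\section{Proof of Theorem~\ref{thm:mem}}\label{app:mem}

We use three facts about the Dirichlet process $\Dir(\nu)$ with a finite base measure $\nu$ \cite{ferguson,bm}.
\begin{itemize}[leftmargin=*, itemsep=1pt]
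\item A draw $P\sim\Dir(\nu)$ has mean $\nu/\nu(\cX)$ and is supported inside the support of $\nu$.
\item Given $S\sim P^N$, the conditional law of $P$ is $\Dir(\nu+\sum_{x\in S}\delta_x)$.
\item For $\nu=tD$, the marginal law of $S$ is an urn. Record $i+1$ is a fresh draw from $D$ with probability $t/(t+i)$, and otherwise a copy of a uniformly chosen earlier record.
\end{itemize}

Running $A$ on the urn uses $\sum_{i<N}t/(t+i)\le1+t\log(1+N/t)$ draws from $D$ on average. By hypothesis, some $D\in\cP$ has $\E L_D(\theta)>\opt(D)+2\beta$. Fix this $D$ and let $P\sim\Dir(tD)$, so that $P\in\cP$. Then
\[
\E L_P(\theta)\le\E\,\opt(P)+\beta\le\opt(D)+\beta,
\]
because $\opt$ is an infimum of linear functions and $\E P=D$.

Given $S$, the model is independent of $P$. Hence
\[
(t+N)\,\E[L_P(\theta)\mid S,\theta]=tL_D(\theta)+NL_S(\theta).
\]
Taking expectations gives \eqref{eq:urn}, whose right side exceeds $t\beta$. So some realization of $P$ has expected gap at least $\beta t/N$, and \eqref{eq:gap} finishes the proof. \qed

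\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

Given $z$, $J$ and the labels, the submitted and the discarded pairs are all i.i.d.\ from the source. The supplier is therefore stealthy. For the analysis, give each position outside $J$ the label $0$, a weight drawn from its conditional law given the record, and an independent discarded pair. Then $z$, the labels, the weighted corpus and the discarded pairs are mutually independent.

Condition on $z$, the weighted corpus and $\theta$. This fixes $G$ and $Q$, and leaves the labels and discarded pairs with their original independent laws. Let $F'_j$ be the weighted loss of the discarded pair at position $j$. Bit $y_\tau$ is guessed correctly whenever
\[
\sum_{j\le N}\mathbf 1\{\tau_j=\tau\}\,(F'_j-F_j)>0 .
\]
The terms are independent, and each indicator has mean $p/B$. The sum has mean $pG/B$. Its variance is at most $pQ/B$, since $(F'_j-F_j)^2\le F_j'^2+F_j^2$ for nonnegative numbers. If $G>0$, Chebyshev's inequality bounds the error probability of each bit by $B/(p\Gamma)$. By Markov's inequality, more than $\delta_0B$ bits are wrong with probability at most $C_0b/(\delta_0p\Gamma)$. This is at most $0.01$ when $\Gamma\ge100C_0b/(\delta_0p)$. \qed

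\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

We say that a statement holds \emph{typically} if it fails with probability at most $10^{-3}$. We use at most ten such statements. The constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on the constants in the hypotheses $\sigma\ge C$ and $r\le c\beta n/V$, which are chosen last. Put
\[
M=N+r,\qquad \rho=\beta/V\le1,\qquad k=\lfloor n/1200\rfloor,\qquad \Lambda=2M/k .
\]
Since $A$ is a $\beta$-accurate learner on $M$ records, $M\ge n$. With $r\le c\rho n\le n/2$, this gives $n\le2N$ and $M\le2N$. It follows that $n\ge n\beta^2/V\ge\sigma/2$. Hence $k$ is large and of order $n$, and
\begin{equation}\label{eq:sizes}
kV\ge k\beta^2/V\gtrsim\sigma,\qquad \Lambda\ge2,\qquad \Lambda k\le4N .
\end{equation}

\medskip\noindent\textbf{Step 1: every learner with $k$ records fails somewhere.}
We claim that for every algorithm using $k$ records there is $D\in\cP$ on which
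\begin{equation}\label{eq:fail}
\Pr\big[L_D(\theta)>\opt(D)+4\beta\big]\ge0.99 .
\end{equation}
Suppose not. Run $600$ independent copies, and return the output with the least loss on $m=\lfloor n/4\rfloor$ further records. On any $D\in\cP$, some copy has excess risk at most $4\beta$, except with probability $0.99^{600}<0.003$.

A $[0,1]$-valued loss has variance at most its mean. So that copy has validation loss above $\opt(D)+6\beta$ with probability at most $V/(m\beta^2)$. A copy with risk $L>\opt(D)+8\beta$ has validation loss at most $\opt(D)+6\beta$ with probability at most
\[
\frac{L}{m\,(L-\opt(D)-6\beta)^2}\le\frac{2V}{m\beta^2},
\]
since the left side decreases in $L$. These probabilities sum to $O(1/\sigma)$. The combined learner is thus $8\beta$-accurate and uses at most $3n/4$ records, contradicting $n\le n(8\beta)$.

\medskip\noindent\textbf{Step 2: a random source.}
Draw $a_1,\dots,a_k$ i.i.d.\ from $D$. Independently, let $u_1,\dots,u_k$ be absolute values of independent standard normals. Put
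\[
w_i=u_i^2,\qquad W=\frac1k\sum_iw_i,\qquad \varphi_i=1+\rho+\frac{R(u_i)}{u_i},
\]
where $R(u)=e^{u^2/2}\int_u^\infty e^{-v^2/2}\,dv$ is the Mills ratio. It satisfies $R'=uR-1$ and $0<R\le\min(2,1/u)$. In particular
\begin{equation}\label{eq:phi}
\varphi_i\le2+2/u_i,\qquad w_i\varphi_i\lesssim1+w_i,\qquad w_i\varphi_i^2\lesssim1+w_i .
\end{equation}
The source picks index $i$ with probability $w_i/(kW)$ and outputs $(a_i,\varphi_i)$. Its record law $P$ is a reweighting of $D$, so $P\in\cP$.

Draw an infinite i.i.d.\ stream of indices from the source. Run $A$ with the first $N$ records as $S$ and the next $r$ as $T$. The whole procedure is an algorithm that uses $k$ records from $D$, and we fix $D$ so that \eqref{eq:fail} holds for it.

For the analysis, draw $\widetilde N\sim\mathrm{Poisson}(\Lambda kW)$, independently of everything else given $w$. Let $K_i$ count index $i$ among the first $\widetilde N$ terms of the stream. Given $w$, the $K_i$ are independent $\mathrm{Poisson}(\Lambda w_i)$ variables. We have $\E W=1$ and $\mathrm{Var}\,W=2/k$. By Chebyshev's inequality, typically
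\begin{equation}\label{eq:typ}
0.95\le W\le2,\qquad M\le\widetilde N\le3M,\qquad |\widetilde N-\Lambda kW|\lesssim\sqrt N .
\end{equation}

Choose $\theta^*\in\cC$ with $L_D(\theta^*)\le\opt(D)+\beta/2\le V$. The variable
\[
W\big(L_P(\theta^*)-L_D(\theta^*)\big)=\frac1k\sum_iw_i\big(\ell(\theta^*,a_i)-L_D(\theta^*)\big)
\]
has mean zero and variance at most $3V/k\lesssim\beta^2/\sigma$. So typically $\opt(P)\le\opt(D)+\beta$. Combine this with \eqref{eq:fail} and the accuracy of $A$ on $P$. Outside a further event of probability $0.02$,
\begin{equation}\label{eq:Delta}
L_P(\theta)\le V,\qquad \Delta:=L_D(\theta)-L_P(\theta)\ge2\beta .
\end{equation}

\medskip\noindent\textbf{Step 3: posterior moments.}
Let $\cF$ be generated by $\widetilde N$, the first $\widetilde N$ indices, the records $a_i$ with $K_i\ge1$, and the coins of $A$. From now on we work on the $\cF$-measurable event $M\le\widetilde N\le3M$, where $\theta$ is determined by $\cF$. Given $\cF$, all the $w_i$ and all the unseen $a_i$ are independent. The unseen $a_i$ have law $D$. Each $w_i$ has the Gamma law with shape $K_i+\frac12$ and rate $\Lambda+\frac12$, whose mean is $\bar w_i=(2K_i+1)/(2\Lambda+1)$. Define
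\[
\psi_i=(1+\rho)w_i-\rho,\qquad \xi_i=2(K_i-\Lambda w_i)\varphi_i-\psi_i .
\]
We claim that
\begin{equation}\label{eq:mom}
\E[\xi_i\mid\cF]=0\ \text{ if }K_i\ge1,\qquad
\E[\xi_i^2+K_i\varphi_i^2\mid\cF]\lesssim\Lambda(1+\bar w_i)\ \text{ for all }i .
\end{equation}

Drop the subscript. The posterior density of $u$ is proportional to $f(u)e^{-u^2/2}$, with $f(u)=u^{2K}e^{-\Lambda u^2}$. Let $q(u)=u\varphi=(1+\rho)u+R(u)$. Then
\[
2(K-\Lambda w)\varphi f=qf',\qquad uq-q'=\psi .
\]
For $K\ge1$ we have $f(0)=0$, and integration by parts gives
\[
\int_0^\infty qf'e^{-u^2/2}\,du=\int_0^\infty\psi fe^{-u^2/2}\,du .
\]
This is the first claim.

For the second claim, the identity $2(K-\Lambda w)=(2\Lambda+1)(\bar w-w)+w-1$ gives
\[
\xi=(2\Lambda+1)(\bar w-w)\varphi+\big(uR-1-R/u\big),
\]
and the last bracket is at most $1+2/u$ in absolute value. For $K\ge1$, the posterior moments are
\[
\E(\bar w-w)^2=\frac{\bar w}{\Lambda+\frac12},\qquad
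\E\frac1w=\frac{\Lambda+\frac12}{K-\frac12},\qquad
\E\frac{(\bar w-w)^2}{w}=\frac{\bar w}{K-\frac12}\le\frac3{\Lambda+\frac12}.
\]
Together with $\varphi^2\le8(1+1/w)$ and $K\le(\Lambda+\frac12)\bar w$, these give the bound. For $K=0$, use instead $|\xi|\lesssim\Lambda(w+u)+1$, with $\E w=1/(2\Lambda+1)$ and $\E w^2=3/(2\Lambda+1)^2$. This proves \eqref{eq:mom}.

\medskip\noindent\textbf{Step 4: the noise.}
Write $\ell_i=\ell(\theta,a_i)$ and $g_i=L_D(\theta)-\ell_i$, and put
\[
Y=\frac1k\sum_i(1+w_i)\ell_i,\qquad H=V+L_D(\theta)+\E[Y\mid\cF].
\]
The scale $H$ is $\cF$-measurable and at least $V$. We show that, typically,
\begin{gather}
\big|Y-\E[Y\mid\cF]\big|\le H/2,\qquad \sum_iK_i\varphi_i^2\ell_i\lesssim NH,\label{eq:n1}\\
\Big|\sum_i\xi_ig_i\Big|\lesssim\sqrt{NH},\qquad
L_D(\theta)\,\Big|\sum_i(K_i-\Lambda w_i)\varphi_i\Big|\lesssim\sqrt{NH}.\label{eq:n2}
\end{gather}

Given $\cF$, the terms $(1+w_i)\ell_i$ are independent. Each has variance at most a constant times its mean: the variance is at most $\bar w_i\ell_i$ if $K_i\ge1$, and at most $\E[(1+w_i)^2\mid\cF]\,\E[\ell_i\mid\cF]$ if $K_i=0$. So the first bound in \eqref{eq:n1} fails with probability $O(1/(kH))$, which is $O(1/\sigma)$ by \eqref{eq:sizes}. The second bound follows from Markov's inequality, because by \eqref{eq:mom} the sum has conditional mean $\lesssim\Lambda k\,\E[Y\mid\cF]$.

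Given $\cF$, the terms $\xi_ig_i$ are independent and centered. Indeed, if $K_i\ge1$ then $g_i$ is fixed and $\xi_i$ is centered. If $K_i=0$ then $g_i$ is centered and independent of $\xi_i$. Now $g_i^2\le L_D(\theta)+\ell_i$, and $\sum_i\bar w_i\le2k$ because $\widetilde N\le3M$. By \eqref{eq:mom}, the conditional variance of the sum is
\[
\lesssim\Lambda\sum_i(1+\bar w_i)\big(L_D(\theta)+\E[\ell_i\mid\cF]\big)\lesssim NH .
\]
This gives the first bound in \eqref{eq:n2}. Finally, $\sum_i(K_i-\Lambda w_i)\varphi_i$ is unconditionally centered, with variance $\Lambda k\,\E[w_1\varphi_1^2]\lesssim N$ by \eqref{eq:phi}. Since $L_D(\theta)\le\sqrt H$, the second bound follows.

\medskip\noindent\textbf{Step 5: the signal.}
Assume \eqref{eq:typ}, \eqref{eq:Delta}, \eqref{eq:n1} and \eqref{eq:n2}, and let $\bar\ell=\frac1k\sum_i\ell_i$. Since $\rho L_P(\theta)\le\beta\le\Delta/2$,
\[
\frac1k\sum_i\psi_ig_i=\big((1+\rho)W-\rho\big)\Delta-\rho L_P(\theta)+\rho\bar\ell\;\ge\;0.4\,\Delta+\rho\bar\ell .
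\]
On the other hand, $L_D(\theta)\le\Delta+V$ and $Y=\bar\ell+WL_P(\theta)\le\bar\ell+2V$. By \eqref{eq:n1},
\[
\rho H/2\le\rho\big(V+L_D(\theta)+Y\big)\le4\beta+\Delta+\rho\bar\ell\le3\Delta+\rho\bar\ell .
\]
Therefore $\sum_i\psi_ig_i\ge\rho kH/15$. Define $Z=\sum_i(\Lambda w_i-K_i)\varphi_i\ell_i$. By the definition of $\xi_i$ and by \eqref{eq:n2},
\begin{equation}\label{eq:Z}
2Z=\sum_i\psi_ig_i+\sum_i\xi_ig_i-2L_D(\theta)\sum_i(K_i-\Lambda w_i)\varphi_i
\;\ge\;\frac{\rho kH}{15}-O\big(\sqrt{NH}\big).
\end{equation}

\medskip\noindent\textbf{Step 6: from the stream to the corpus.}
Let $F_j$ be the weighted loss of the $j$th term of the stream. By \eqref{eq:phi}, \eqref{eq:typ} and \eqref{eq:n1}, both $\mu_1$ and $\mu_2$ are $\lesssim Y\lesssim H$. Since $Z=\Lambda kW\mu_1-\sum_{j\le\widetilde N}F_j$,
\[
Z=G+\sum_{N<j\le M}(\mu_1-F_j)+\sum_{M<j\le\widetilde N}(\mu_1-F_j)+(\Lambda kW-\widetilde N)\mu_1 .
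\]
The first sum is the contribution of the trusted records. It is at most $r\mu_1\lesssim rH$.

For the second sum, condition on the source, $\widetilde N$, the first $M$ indices and $\theta$. Its terms are then i.i.d.\ and centered, with variance at most $\mu_2$. So the sum is typically $O\big((\widetilde N\mu_2)^{1/2}\big)=O(\sqrt{NH})$. The last term is also $O(\sqrt{NH})$, by \eqref{eq:typ} and $\mu_1\le\sqrt{\mu_2}$.

Now $\sqrt{NH}\le H\sqrt{N/V}=\rho nH/\sqrt\sigma$ and $r\le c\rho n$. For $\sigma$ large and $c$ small, \eqref{eq:Z} therefore gives $G\ge\rho kH/60$. By \eqref{eq:n1},
\[
Q\le N\mu_2+\sum_iK_i\varphi_i^2\ell_i\lesssim NH .
\]
Hence
\[
\Gamma=\frac{G^2}{Q}\gtrsim\frac{\rho^2n^2H}{N}\ge\frac{\rho^2n^2V}{N}=\sigma .
\]
The total failure probability is at most $0.02+10\cdot10^{-3}=0.03$. By averaging, some realization of $(a_i,u_i)_{i\le k}$ has conditional failure probability at most $0.03$. It defines the required source. \qed

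\section{Proofs of the Upper Bounds}\label{app:converse}

\begin{lemma}\label{lem:fano}
If a stealthy supplier and an extractor win the supply game on $P$ with probability at least $0.95$, then $(0.95\,b-1)\log2\le p\,I(S;\theta)$, where the information is computed in an honest run on $P$.
\end{lemma}

\begin{proof}
Let $\mathsf k$ be the key. It is independent of $z$ and determines $J$. Given $J$ and $S_J$, the model is independent of $(z,\mathsf k)$. Fano's inequality and data processing give
\[
(0.95\,b-1)\log2\le I(z;\theta\mid\mathsf k)\le I(z,\mathsf k;\theta\mid J)\le I(S_J;\theta\mid J).
\]
By stealth, $(S,\theta)$ is independent of $J$ and has the honest law. The records are independent, so conditioning on further records cannot decrease the information between one record and $\theta$. For each fixed $J$, the chain rule therefore gives
\[
I(S_J;\theta)\le\sum_{j\in J}I(x_j;\theta\mid x_1,\dots,x_{j-1}).
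\]
The right side averages to $p\,I(S;\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The analysis follows \cite{xr,aminian}. Put $\lambda=200s/\beta$, and draw $\theta\in\cC$ from $\pi_S(\theta)\propto e^{-\lambda L_S(\theta)}$. Fix $P$, and let $\bar\pi$ be the marginal law of $\theta$. Write $\bar L=\E L_P(\theta)$, $\gamma=\bar L-\E L_S(\theta)$ and $I=I(S;\theta)$.

The normalizing constants cancel in the symmetrized divergence, so $I+\E\,\KL(\bar\pi\|\pi_S)=\lambda\gamma$. In particular $I\le\lambda\gamma$.

For a fixed model of risk $L$ and any $t\ge0$, we have $\E e^{-t\ell}\le e^{-tL+t^2L/2}$. The Donsker--Varadhan inequality then gives $Nt\gamma-Nt^2\bar L/2\le I$. Taking $t=2\lambda/N$ yields
\[
\gamma\le2\lambda\bar L/N,\qquad I\le2\lambda^2\bar L/N .
\]
The Gibbs law minimizes mean empirical loss minus $1/\lambda$ times entropy, so $\E L_S(\theta)\le\opt(P)+s/\lambda$. Hence
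\[
\bar L\le\opt(P)+\beta/200+2\lambda\bar L/N .
\]
For $N\ge800\lambda V/\beta$, this gives first $\bar L\le2V$ and then $\bar L\le\opt(P)+\beta/100$. The excess risk is nonnegative, so the pipeline is $\beta$-accurate by Markov's inequality. Finally,
\begin{equation}\label{eq:I}
I\le\frac{4\lambda^2V}{N}\lesssim\frac{s^2V}{\beta^2N}=\frac{\beta^2\bar n^2}{VN},
\end{equation}
and Lemma~\ref{lem:fano} bounds the capacity.
\end{proof}

\begin{proof}[Tightness in Corollary~\ref{cor:rep}]
In the realizable case with $N\ge Cs^2/\beta$, \eqref{eq:I} and Pinsker's inequality give $\E\,\mathrm{TV}(\pi_S,\bar\pi)\le1/8$. So $\E\,\mathrm{TV}(\pi_S,\pi_{S'})\le1/4$ for independent corpora. Correlated sampling draws from all distributions on a finite set with shared coins, so that any two draws differ with probability at most twice the total variation distance; see \cite{bun}. Sampling from $\pi_S$ in this way makes the pipeline replicable.
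\end{proof}

\end{document}
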